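# The Fiedler Pair to $O(\log n)$ Digits Identifies All Leaders and Edges of a Random Regular Network of Fixed Degree at Least Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the steady-state velocities of a semi-autonomous consensus network reveal about it. These velocities give the smallest eigenvalue of the grounded Laplacian and its eigenvector, the *Fiedler pair*. We consider an unweighted, uniformly random $d$-regular graph on $n$ nodes, with $d\ge6$ fixed, and any nonempty proper leader set chosen before the graph. With high probability, the Fiedler pair known to $O(\log n)$ digits per entry determines every leader and every edge, and a polynomial-time algorithm recovers them. The order $\log n$ is optimal for this task. The same holds for arbitrary prescribed bounded degrees at least three, provided that the fraction of leaders is below a constant. The proof shows that the entries of the Fiedler vector satisfy no short integer relation, even up to an inverse polynomial error.

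## I. INTRODUCTION

An observer of a multi-agent system can often measure how the agents move, but cannot see who communicates with whom. The observer may also be unable to inject signals, and may arrive after the fast transients have died out. A single decaying mode is then all that remains to be measured.

Methods for the *network identification problem* typically use richer data. These include responses to many driving signals [4], steady states of many discussions with known stubborn agents [5], families of eigenvectors [6], and noise-driven time series [7]. Sharf and Zelazo [8] identify an unweighted graph from one steady state, using a designed input applied at every agent.

In a *semi-autonomous* network only some agents, the *leaders*, receive external inputs. The limiting ratios of the agents' velocities, called the *relative tempo* [2], give the Fiedler vector of the grounded Laplacian. Matmon and Zelazo [1] proposed to identify the leaders by sorting this vector and cutting it at its largest gap. Their conditions require nonadjacent leaders and a large minimum degree among the followers. They leave open the treatment of broader graph classes and the recovery of the whole topology. In sparse networks sorting can fail, since a follower may rank below a leader (Section V).

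The main contribution of this paper is a solution to both questions for random unweighted networks of bounded degree. For a random $d$-regular graph with fixed $d\ge6$, and any nonempty proper leader set fixed in advance, we prove the following with high probability. The Fiedler pair, measured with error $n^{-C}$ for a constant $C$, yields all leaders and all edges in polynomial time. Leaders may be adjacent, and they may form a majority. If the slowest mode is sufficiently excited, two velocity samples at time $O(\log n)$ supply the data. The result extends to all bounded degree sequences with minimum degree at least three, under a bound on the fraction of leaders.

The key step is an anti-concentration estimate for the Fiedler pair at *every* polynomial scale $n^{-D}$. To our knowledge, no such estimate was available for graphs of bounded degree; see [9] for dense Laplacians. The effect of one edge switching is too coarse for this purpose. We therefore arrange switchings in chains, whose joint effect can be tuned to any polynomial size, and isolate this effect by repeated differencing. Switchings combined with tree approximations of the Green function are standard for random regular graphs [10]. The differencing is a form of decoupling [11], and our use of it for characteristic functions follows Berkowitz [12].

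Section II describes the model. Section III proves that short integer relations are absent. Section IV gives the algorithm and a lower bound on the precision. Section V contains an example, and Section VI concludes.

*Notations.* The all-ones vector is $\mathbf 1$, the standard basis vectors are $\chi_i$, and $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $H$ and a node set $\Omega$, $H_\Omega$ is the principal submatrix, and $H_\Omega^{-1}$ is extended by zeros outside $\Omega$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n$ is sufficiently large. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## II. PROBLEM STATEMENT

Let $\mathcal G$ be a simple undirected graph on $\mathcal V=\{1,\dots,n\}$ with Laplacian $L$. Let $\delta\in\{0,1\}^n$ be the indicator of the leader set $\mathcal V_\ell$. As in [1], the agents obey
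$$\dot x_i=\sum_{j\sim i}(x_j-x_i)+\delta_i(u_i^{\rm ex}-x_i),\tag{1}$$
with unknown constant inputs $u_i^{\rm ex}$. In terms of the grounded Laplacian $M=L+\operatorname{diag}(\delta)$,
$$\dot x(t)=e^{-Mt}\dot x(0).\tag{2}$$
If $\mathcal G$ is connected, the smallest eigenvalue $\lambda$ of $M$ is simple and has a positive unit eigenvector $v$ [3]. We call $(\lambda,v)$ the *Fiedler pair*.

**Assumption 1.** The integer $\Delta$ is fixed. Degrees $d_1,\dots,d_n\in\{3,\dots,\Delta\}$ with even sum and a leader set $\emptyset\ne\mathcal V_\ell\ne\mathcal V$ are given. The graph $\mathcal G$ is uniform among simple graphs with these degrees. With $d=\min_i d_i$ and $\alpha=|\mathcal V_\ell|/n$, one of the following holds:

- (a) All degrees equal $d$, and $\alpha\le d-2\sqrt{d-1}-2\gamma$ for a fixed $\gamma>0$.
- (b) $\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(\Delta)$ is given by Proposition 1. In this case we set $\gamma=\alpha_0$.

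For regular graphs with $d\ge6$, case (a) holds for every such leader set, with $\gamma=1/4$.

We consider two problems:

- i) Show that the Fiedler pair, known up to an inverse polynomial error, determines $\mathcal V_\ell$ and $\mathcal G$.
- ii) Recover both efficiently from velocity samples, knowing only the bound $\Delta$.

## III. LEADER-IDENTIFIABLE GRAPHS

Row $i$ of $M$ records the neighbors of node $i$ and whether $i$ is a leader. Suppose that a different candidate row also satisfies the eigenvalue equation at $i$. The difference of the two rows is then a nonzero integer vector $w$, of bounded $\ell^1$ norm, with $w^Tv=0$. We will exclude all such relations, including approximate ones.

Fix an integer $K\ge1$, and call $w\in\mathbb Z^n$ *short* if $0<\|w\|_1\le K$. In Subsections A and B, constants depend only on $\Delta,\gamma,K$.

### A. Good graphs and their Green function

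Set $r_1=\lfloor \log n/(10\log\Delta)\rfloor$ and $r=\lfloor r_1/(10\log_2\Delta)\rfloor$. A node is *tree-like* if its ball of radius $r_1$ induces a tree. A *unique neighbor* of a set $A$ is a node outside $A$ with exactly one neighbor in $A$.

**Definition 1 (Good graph).** The graph $\mathcal G$ is *good* if:

- i) the second smallest eigenvalue of $L$ satisfies $\lambda_2(L)\ge\alpha+\gamma$;
- ii) every set $A$ with $|A|\le\kappa n$ has at least $|A|/2$ unique neighbors;
- iii) all but at most $\sqrt n$ nodes are tree-like.

**Proposition 1.** *There are $\alpha_0\in(0,3-2\sqrt2]$ and $\kappa\in(0,1]$, depending only on $\Delta$, such that under Assumption 1 the graph is good w.h.p.*

*Proof.* We may use the configuration model, which is simple with probability bounded away from zero [13].

For regular graphs, Friedman's theorem [14] gives $\lambda_2(L)\ge d-2\sqrt{d-1}-o(1)$ w.h.p. For any degrees in $\{3,\dots,\Delta\}$, the edge expansion is w.h.p. at least a positive constant [15]. Cheeger's inequality then gives $\lambda_2(L)\ge2\alpha_0$ for some $\alpha_0(\Delta)>0$. This proves i).

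Put $\epsilon_0=1/(2\Delta+4)$. The probability that some set of $m\le n/\Delta$ nodes spans more than $(1+\epsilon_0)m$ edges is at most
$$\binom nm2^{\Delta m}(\Delta m/n)^{(1+\epsilon_0)m}\le\big(C(m/n)^{\epsilon_0}\big)^m.$$
For small $\kappa$, the sum over $m\le\Delta\kappa n$ is $o(1)$. Suppose that no such set exists, and let $|A|\le\kappa n$. Let $A'$ consist of the outside nodes with at least two neighbors in $A$. Let $a$ count the edges inside $A$, and $b$ those between $A$ and $A'$. Then $|A'|\le b/2\le\Delta|A|/2$, so
$$a+b\le(1+\epsilon_0)(|A|+b/2).$$
Hence $2a+b\le5|A|/2$. At least $3|A|-2a-b\ge|A|/2$ edges lead to unique neighbors, which proves ii).

The expected number of cycles of length $j\le2r_1+1$ is $O(\Delta^j)$. The expected number of nodes that are not tree-like is therefore $O(r_1\Delta^{3r_1})=o(\sqrt n)$. Markov's inequality gives iii). ∎

Until Subsection D, $\mathcal G$ is a fixed good graph, and all estimates are uniform over such graphs. Put $H=M-\lambda I$. Its pseudoinverse $\Gamma$ is the *Green function*, and $H\Gamma=\Gamma H=I-vv^T$.

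**Lemma 1.** *We have $c\alpha\le\lambda\le\alpha$, and the nonzero eigenvalues of $H$ are at least $\gamma$. There is a constant $c_0\in(0,1)$ such that, with $\zeta=n^{-c_0}$, we have $\|v\|_\infty^2\le\zeta$ and the following holds. If $|\Omega|\le\sqrt n$ and $\Omega$ contains the ball of radius $r$ about $i$, then $H_\Omega$ is positive definite and*
$$|\Gamma_{ij}-(H_\Omega^{-1})_{ij}|\le\zeta\qquad\text{for all }j.$$

*Proof.* The test vector $\mathbf 1$ gives $\lambda\le\alpha$, and $M\succeq L$ gives the spectral gap. Write $v=\mu\mathbf 1+y$ with $y\perp\mathbf 1$. Then
$$\lambda\ge\gamma\|y\|^2+\sum_{i\in\mathcal V_\ell}v_i^2,\qquad \alpha=\alpha n\mu^2+\alpha\|y\|^2\le3\|y\|^2+2\sum_{i\in\mathcal V_\ell}v_i^2.$$
Thus $\lambda\ge c\alpha$.

A vector $y$ supported in $\Omega$ satisfies $y^TLy\ge\lambda_2(L)(1-|\Omega|/n)\|y\|^2$. Hence $H_\Omega\succeq(\gamma/2)I$. Let $Q=I-H/(2\Delta+1)\succeq0$ and $\rho=1-\gamma/(4\Delta+2)$. Then $\|Q^m-vv^T\|\le\rho^m$ and $\|(Q_\Omega)^m\|\le\rho^m$.

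For $m\le r$, the $i$th rows of $Q^m$ and $(Q_\Omega)^m$ agree. In particular, $v_i^2\le(Q^r)_{ii}\le\rho^r$ for every node $i$. Comparing the series
$$(2\Delta+1)\Gamma=\sum_{m\ge0}(Q^m-vv^T),\qquad(2\Delta+1)H_\Omega^{-1}=\sum_{m\ge0}(Q_\Omega)^m$$
gives an error $O(r\rho^r)$ in each entry of row $i$. This is at most $\zeta$ for small $c_0$. ∎

Let $m_1$ be the largest integer at most $r$ with $(\Delta+2)^{-m_1}\ge\zeta^{1/2}$. Set $m_0=\lfloor m_1/(10\log(\Delta+2))\rfloor$ and $\eta=(3/4)^{m_0}$. Then $m_0\asymp m_1\asymp\log n$, and
$$\zeta^{1/2}\le\eta\le n^{-c},\qquad(3/4)^{m_1-m_0}=o\big((\Delta+2)^{-m_0}\big).\tag{3}$$

For a directed edge $e=(a,b)$, define
$$p_e=\Gamma_{ab}/\Gamma_{bb},\qquad q_e=\Gamma_{ab}/\Gamma_{aa}.$$
Reversing $e$ exchanges these two numbers. For directed edges $f,e$, let $\Gamma_{f,e}$ be the $2\times2$ block of $\Gamma$ indexed by their ordered endpoints.

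**Lemma 2.** *Let $i_{-1},i_0,\dots,i_{m+1}$ be a non-backtracking walk with $0\le m\le m_1$ and $i_0$ tree-like. Put $f=(i_{-1},i_0)$ and $e=(i_m,i_{m+1})$.*

*Then $\Gamma_{i_0i_0}\asymp1$. The numbers $p_e,q_e,p_f,q_f$ and the ratios $\Gamma_{i_0i_{j+1}}/\Gamma_{i_0i_j}$, $0\le j\le m$, lie in $[1/(\Delta+2),3/4]$. Moreover,*
$$\Gamma_{e,e}=\frac1{1-p_eq_e}\begin{pmatrix}p_e&p_eq_e\\p_eq_e&q_e\end{pmatrix}+O(\zeta),\tag{4}$$
$$\Gamma_{f,e}=\Gamma_{i_0i_m}\binom{p_f}{1}(1,\ q_e)+O(\zeta).\tag{5}$$
*Finally, $|\Gamma_{i_0j}|\le C(3/4)^{\operatorname{dist}(i_0,j)}+\zeta$ for every $j$, and $|\Gamma_{i_0j}|\le\zeta$ if $\operatorname{dist}(i_0,j)>r$.*

*Proof.* Let $\Omega$ be the ball of radius $r_1$ about $i_0$. For an edge $ab$ of this tree, delete the edge and restrict $H$ to the component containing $a$. Let $g_{ab}$ be the $(a,a)$ entry of the inverse of that restriction. By the Schur complement formula,
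$$1/g_{ab}=d_a+\delta_a-\lambda-\sum_{j\in\Omega\setminus\{b\},\ j\sim a}g_{ja}.$$
In both cases of Assumption 1, $\lambda\le d-2\sqrt{d-1}$. Induction on the size of the component therefore gives
$$1/(\Delta+1)\le g_{ab}\le(d-1)^{-1/2}<3/4.$$
The same formula shows that the $(a,b)$ block of $H_\Omega^{-1}$ is
$$\begin{pmatrix}1/g_{ab}&-1\\-1&1/g_{ba}\end{pmatrix}^{-1},$$
and that $(H_\Omega^{-1})_{ib}=g_{ba}(H_\Omega^{-1})_{ia}$ whenever $i$ lies on the side of $a$.

These identities give the asserted formulas and decay for $H_\Omega^{-1}$, with $g_{ab},g_{ba}$ in place of $p_{(a,b)},q_{(a,b)}$. The set $\Omega$ contains the ball of radius $r$ about each node of the walk, and the entries of $H_\Omega^{-1}$ along the walk are at least $c\zeta^{1/2}$. Lemma 1 therefore transfers the estimates to $\Gamma$. The last assertion is Lemma 1 applied to the ball of radius $r$. ∎

### B. Spread of the Fiedler vector

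An edge switching acts on differences between entries of a vector, so we need to control these differences. The first step propagates a bound from most nodes to all but a few.

**Lemma 3.** *Let $1\le N\le n$. Suppose that $|(Hy)_i|\le s$ for all but $N$ nodes, and $|y_i|\le s$ for all but $\kappa n$ nodes. Then $|y_i|\le C(n/N)^Cs$ for all but $4N$ nodes.*

*Proof.* We may assume $s>0$. For $t\ge2s$, the set $A_t=\{i:|y_i|>t\}$ has size at most $\kappa n$. Let $j$ be a unique neighbor of $A_t$ with $|(Hy)_j|\le s$. One term of $(Hy)_j$ exceeds $t$ in absolute value. The other terms come from nodes outside $A_t$, with coefficients of total absolute value at most $2\Delta$. One of those nodes must lie in $A_{t/(4\Delta)}$.

Each node arises in this way for at most $\Delta+1$ choices of $j$. Thus, if $|A_t|>4N$,
$$|A_{t/(4\Delta)}|\ge|A_t|+\frac{|A_t|/2-N}{\Delta+1}\ge(1+c)|A_t|.$$
This step can be repeated at most $C\log(n/N)$ times, which proves the claim. ∎

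The *oscillation* of a vector on a set is its maximum there minus its minimum. Let $\sigma_b(y)$ be the smallest oscillation of $y$ obtainable by discarding at most $bn$ nodes. Set
$$\beta=\frac{\kappa}{10(\Delta+1)^2},\qquad\sigma=\sigma_\beta,\qquad R=\lceil e^{\sqrt{\log n}}\rceil.$$
Note that $R=n^{o(1)}$, while $R$ exceeds every fixed power of $\log n$. Fix a short vector $w$, and put
$$z=\Gamma w,\qquad y_\theta=\theta_1v+\theta_2z\quad(\theta\in\mathbb R^2).$$

**Lemma 4.**

*(a) There is a set $X$ with $|X|\le n/R^2$ such that, for every $\theta$, the oscillation of $y_\theta$ outside $X$ is at most $R^C\sigma(y_\theta)$.*

*(b) There are a constant $C_1$ and a finite set $\mathcal P$ of nonzero integer polynomials, depending only on $\Delta,\gamma,K$, such that*
$$\sigma(v)\ge n^{-C_1},\qquad\sigma(y_\theta)\ge n^{-C_1}\pi(\lambda)\|\theta\|,$$
*where $\pi(\lambda)=\min\{1,\min_{P\in\mathcal P}|P(\lambda)|\}$.*

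*Proof.* Let $y=y_\theta$ and $s=\sigma_{2\beta}(y)\le\sigma(y)$. We have
$$Hy=\theta_2\big(w-(v^Tw)v\big),\qquad H^2y=\theta_2Hw.\tag{6}$$
In particular, $H^2y$ has at most $(\Delta+1)K$ nonzero entries.

Choose $\mu$ so that $\tilde y=y-\mu\mathbf 1$ is bounded by $s$ outside at most $2\beta n$ nodes. Let $X_1$ consist of the nodes within distance two of these exceptions. Then $|X_1|\le\kappa n/5$, and $\tilde y$, $H\tilde y$, $H^2\tilde y$ are bounded by $Cs$ outside $X_1$.

Put $h=H^2\mathbf 1$, so that $H^2\tilde y=\theta_2Hw-\mu h$. It follows that $|\mu h_i|\le Cs$ at more than half of the nodes. Directly,
$$h_i=(L\delta)_i+(\delta_i-\lambda)^2.$$
The first summand is an integer. With $\bar\alpha=\min(\alpha,1-\alpha)\ge1/n$, Lemma 1 gives $|h_i|\ge\min(\lambda,1-\lambda)^2\ge c\bar\alpha^2$. Therefore
$$|\mu|\le Cs/\bar\alpha^2.\tag{7}$$

(a) If $\bar\alpha\ge R^{-3}$, then $|\mu h_i|\le CR^6s$ everywhere. Otherwise, $h$ is constant outside at most $(\Delta+1)n/R^3$ nodes, namely the smaller of the leader and follower sets and its neighbors. Outside those nodes we then have $|\mu h_i|\le Cs$.

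In both cases, $H^2\tilde y$ is bounded by $CR^6s$ outside $Cn/R^3$ nodes. Apply Lemma 3 to $H\tilde y$ and then to $\tilde y$. The oscillation of $y$ is thus at most $R^C\sigma_{2\beta}(y)$ outside a set $X(y)$ of size $O(n/R^3)$.

It remains to make this set independent of $\theta$. Let $z_*$ minimize $\sigma_{2\beta}$ on the line $z+\mathbb Rv$. A minimizer exists because the function is nonnegative and piecewise linear. Put $X=X(v)\cup X(z_*)$, and write $y=av+bz_*$. Minimality gives
$$|b|\sigma_{2\beta}(z_*)\le\sigma(y).$$
Discarding both $X$ and the nodes discarded in the definition of $\sigma(y)$ gives
$$|a|\sigma_{2\beta}(v)\le\sigma(y)+R^C|b|\sigma_{2\beta}(z_*).$$
These two inequalities and the oscillation bounds for $v$ and $z_*$ prove (a).

(b) By (7), $y$ and $Hy$ are bounded by $Cn^2s$ outside $X_1$. Apply Lemma 3 to $Hy$ with $N=(\Delta+1)K$, and then to $y$. Both vectors are bounded by $n^Cs$ outside a set $A\supseteq\operatorname{supp}w$ with
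$$|A|\le K_1:=21(\Delta+1)K.$$
Since $\|v\|_\infty^2\le\zeta$, some $i\notin A$ has $v_i\ge1/(2\sqrt n)$. Taking $y=v$ proves the bound on $\sigma(v)$.

For general $y$, evaluating (6) at this node gives $|\theta_2v^Tw|\le n^Cs$. Let $Z(E)$ consist of the columns of $M-EI$ indexed by $A$, followed by the column $w$. Then (6) yields
$$\left\|Z(\lambda)\binom{y_A}{-\theta_2}\right\|_\infty\le n^Cs.\tag{8}$$

Some maximal minor $P(E)$ of $Z(E)$ is a nonzero polynomial. Otherwise, $(M-EI)^{-1}w$ would be supported in $A$ for every $E$ outside the spectrum. Taking residues would give an eigenvector of $M$ supported in $A$. This is impossible, because the eigenvalue equation fails at a unique neighbor of its support.

The polynomial $P$ has degree at most $K_1$ and bounded integer coefficients, so it belongs to a fixed finite set $\mathcal P$. Cramer's rule and (8) give $|\theta_2P(\lambda)|\le n^Cs$. Finally, $|\theta_1|v_i\le|y_i|+|\theta_2|K/\gamma$. This proves (b). ∎

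### C. Chains of switchings

Fix $D\ge1$ and set $\epsilon=n^{-D}$. By (3), there is a constant integer $k_0\ge4$ with $\eta^{k_0-1}\le n^{-D-2}$. Unnamed constants may now also depend on $D$.

**Definition 2 (Chain).** A *chain* is sampled as follows.

1. Choose a *type* $(k,m)$ uniformly from $\{3,\dots,k_0\}\times\{m_0,\dots,m_1\}$.
2. Choose independent uniform directed edges $e_1,f_1,\dots,f_k$.
3. For $j=1,\dots,k-1$, let a fair coin select $e_j$ or $f_j$. Write the selected edge as $(i_{-1},i_0)$ and continue it by a non-backtracking random walk $i_1,\dots,i_{l+1}$. Here $l=m$ if $j=1$, and $l=m_0$ otherwise. Set $e_{j+1}=(i_l,i_{l+1})$.

The walk $i_0,\dots,i_l$ is the $j$th *segment*, and $\nu_j=\Gamma_{i_0i_l}$ is its *gain*. The pair $(e_j,f_j)$ is the $j$th *junction*. The chain is *split* if every coin selects $f_j$.

A *marking* consists of $R$ independent chains. Its set of junctions is $U$, so $|U|\le k_0R$.

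Each edge chosen in step 2 starts a *strand*, the walk obtained by joining all its successive continuations. Given the types and coins, the strands are independent non-backtracking random walks of length $O(\log n)$. The two edges of a junction lie on different strands.

To *switch* a junction $u=(e,f)$ with $e=(a,b)$ and $f=(a',b')$, replace these edges by $(a,b')$ and $(a',b)$, respectively, in both the graph and the marking. Also reverse the junction's coin, if it has one.

**Definition 3.** A marking is *proper* if all junction nodes and interior nodes of segments are distinct, and $ab'$ and $a'b$ are nonedges at each junction. It is *admissible* if:

- i) every node on a strand is tree-like;
- ii) nodes on different strands are at distance greater than $r$;
- iii) nodes $j$ steps apart on one strand are at distance at least $\min(j,r)$;
- iv) no junction node lies in the set $X$ of Lemma 4.

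Admissible markings are proper. Markings, switchings and properness make sense for every graph with the prescribed degrees, whether or not it is good.

**Lemma 5.** *Switchings are commuting involutions on the pairs consisting of a graph and a proper marking, and they preserve the probability of each pair. For a good graph, a random marking is admissible with probability $1-o(1)$.*

*Proof.* A switching preserves degrees, simplicity and properness. Because the coin is reversed, it also preserves all segments. The probability of a pair depends only on the types and on the product of $1/(d_i-1)$ over the nodes of the segments. This proves the first assertion.

The non-backtracking walk on directed edges is doubly stochastic, so each edge of a strand is uniformly distributed. There are $n^{o(1)}$ strand nodes and $O(R)$ junction nodes. Union bounds give i), ii) and iv).

From a tree-like node, condition iii) is automatic for $j\le r_1$. Given the walk up to that node, the edge traversed $r_1$ steps later takes each value with probability at most $2^{1-r_1}$. Double stochasticity preserves this bound at later times. Hence each pair with $j>r_1$ violates iii) with probability at most $2^{1-r_1}\Delta^{r+2}\le n^{-c}$. A union bound finishes the proof. ∎

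Fix an admissible marking. Switching $u=(e,f)$ adds $B_uJB_u^T$ to $M$, where
$$B_u=[\,\chi_a-\chi_{a'},\ \chi_b-\chi_{b'}\,],\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Put $S_{uu'}=B_u^T\Gamma B_{u'}$. By Lemma 2, $S_{uu'}=O(\eta)$ for $u\ne u'$, and $S_{uu'}=O(\zeta)$ if $u$ and $u'$ share no strand.

Also, $S_{uu}=\Gamma_{e,e}+\Gamma_{f,f}+O(\zeta)$. Substituting (4) gives
$$\begin{aligned}
(J+S_{uu})\binom{-q_f}{1}&=\frac{1-p_eq_f}{1-p_eq_e}\binom1{q_e}+O(\zeta),\\
(J+S_{uu})\binom{1}{-p_e}&=\frac{1-p_eq_f}{1-p_fq_f}\binom{p_f}1+O(\zeta).
\end{aligned}\tag{9}$$
The scalar factors are $\asymp1$, and the two vectors on the right have determinant $1-p_fq_e\ge7/16$. Thus $T_u=(J+S_{uu})^{-1}$ exists and has bounded norm.

For $\xi\in\{0,1\}^U$, let $M_\xi$ be the matrix obtained by switching the junctions with $\xi_u=1$. Let $B$ collect their blocks $B_u$, and let $\mathbf J$ be the corresponding block diagonal matrix of copies of $J$. Then $M_\xi=M+B\mathbf JB^T$ and $\|B\|\le\sqrt2$.

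Since $|U|\eta=o(1)$, the matrix $\mathbf J+B^T\Gamma B$ has a bounded inverse. Define the linear functional
$$F_\xi(y)=y^TB(\mathbf J+B^T\Gamma B)^{-1}B^Tv.$$
Its Neumann series converges absolutely and reads
$$F_\xi(y)=\sum_{l\ge1}(-1)^{l-1}\sum_{u_1,\dots,u_l}\xi_{u_1}\cdots\xi_{u_l}\;y^TB_{u_1}T_{u_1}S_{u_1u_2}T_{u_2}\cdots T_{u_l}B_{u_l}^Tv,\tag{10}$$
where consecutive junctions in each sequence are distinct.

**Lemma 6.** *Suppose that $M_\xi v'=\lambda'v'$, $\|v'\|=1$ and $|\lambda'-\lambda|\le2\epsilon$. Then $|F_\xi(v)|\le C\epsilon$. If also $|w^Tv|\le\epsilon$ and $|w^Tv'|\le\epsilon$, then $|F_\xi(z)|\le C\epsilon$.*

*Proof.* Put $g=\mathbf JB^Tv'$ and $\mu=v^Tv'$. Then $Hv'+Bg=O(\epsilon)$ in norm. Multiplying by $v^T$ and by $\Gamma$ gives
$$v^TBg=O(\epsilon),\qquad v'=\mu v-\Gamma Bg+O(\epsilon).$$
Multiplying the second relation by $B^T$ gives
$$g=\mu(\mathbf J+B^T\Gamma B)^{-1}B^Tv+O(\epsilon).$$
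Hence $1=\|v'\|\le C|\mu|+O(\epsilon)$, so $|\mu|\ge c$. Substitution yields $\mu F_\xi(v)=O(\epsilon)$ and $w^Tv'=\mu w^Tv-\mu F_\xi(z)+O(\epsilon)$. ∎

We next show that $F_\xi$ is rarely so small when $\xi$ is uniform. In the next two lemmas, $y=y_\theta$ is fixed and satisfies
$$\|\theta\|_\infty\le n^D,\qquad\sigma(y)\sigma(v)\ge n.\tag{11}$$
For a junction $u=(e,f)$, define
$$\phi_u(y)=(1,\ -p_e)B_u^Ty,\qquad\psi_u(y)=(-q_f,\ 1)B_u^Ty.$$
For a split chain with junctions $1,\dots,k$, set
$$\Xi=\phi_1(y)\psi_k(v)+\phi_1(v)\psi_k(y),\qquad W=|\Xi|\prod_{j=1}^{k-1}\nu_j.$$
Call a chain *tuned* if it is split, all its nodes are tree-like, and
$$|\Xi|\ge\sigma(y)\sigma(v)/128,\qquad c_*/(\Delta+2)\le W\le c_*.$$
The small constant $c_*\in(0,1)$ will be chosen in the proof of Lemma 8.

**Lemma 7.** *For any fixed $c_*\in(0,1)$, a random chain is tuned with probability at least $c/\log n$.*

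*Proof.* Let $u=(e,f)$ be a pair of independent uniform directed edges. Exchanging the edges and reversing both preserves their law and turns $\phi_u$ into $-\psi_u$. Thus $(\phi_u(y),\phi_u(v))$ and $-(\psi_u(y),\psi_u(v))$ have the same law.

Whatever the value of $y_a$, more than $\beta n$ nodes $a'$ satisfy $|y_a-y_{a'}|\ge\sigma(y)/2$. Moreover,
$$(1-p_eq_f)(y_a-y_{a'})=\phi_u(y)+p_e\psi_u(y).$$
When $a$ and $a'$ are tree-like, this gives $\max(|\phi_u(y)|,|\psi_u(y)|)\ge|y_a-y_{a'}|/4$. The same applies to $v$. So the variables
$$Y=8\phi_u(y)/\sigma(y),\qquad V=8\phi_u(v)/\sigma(v)$$
each have absolute value at least $1$ with probability at least some constant $c_1>0$.

Let $(Y',V')$ be an independent copy of $(Y,V)$. We claim that $|YV'+VY'|\ge1/2$ with probability at least $(c_1/8)^2$.

- If $\mathbb P(|Y|,|V|\ge1/2)\ge c_1/2$, require both samples to lie in the most likely quadrant of this event.
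- Otherwise, require $|Y|\ge1$, $|V|<1/2$, $|V'|\ge1$ and $|Y'|<1/2$. This has probability at least $(c_1/2)^2$.

The first and last junctions of a split chain are independent, since $k\ge3$. Hence $|\Xi|\ge\sigma(y)\sigma(v)/128$ with probability at least $c$.

Now couple the split chains of all types. Sample $e_1$, a first strand with segment length $m_1$, $k_0-3$ middle strands, a last strand, and a final edge. For type $(k,m)$, truncate the first strand and use the first $k-3$ middle strands. The value of $\Xi$ is then the same for all types. With probability at least $c$, it obeys the above bound and all sampled nodes are tree-like. We show that some type is tuned on this event.

Write $W(k,m)$ for the value of $W$ at type $(k,m)$. All gains lie between $c\zeta^{1/2}$ and $C\eta$. By (11),
$$W(3,m_0)\ge cn\zeta>c_*,\qquad W(k_0,m_0)\le Cn^D\eta^{k_0-1}<c_*.$$
Choose $k$ with $W(k,m_0)>c_*\ge W(k+1,m_0)$. By Lemma 2 and (3),
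$$W(k,m_1)\le(3/4)^{m_1-m_0}W(k,m_0)\le W(k+1,m_0)\le c_*.$$
Increasing $m$ by one multiplies $W(k,m)$ by at least $1/(\Delta+2)$. The first $m$ with $W(k,m)\le c_*$ therefore gives a tuned chain.

There are $O(\log n)$ types, and a chain is split with probability at least $2^{-k_0}$. The lemma follows. ∎

**Lemma 8.** *With $\xi$ uniform in $\{0,1\}^U$,*
$$\mathbb E_{\rm marking}\Big[\mathbb 1_{\{\rm admissible\}}\,\big|\mathbb E_\xi e^{\mathrm iF_\xi(y)}\big|\Big]\le e^{-R^{1/3}}.$$

*Proof.* By Lemma 7 and Chernoff's inequality, at least $cR/\log n$ chains are tuned, except with probability $e^{-cR/\log n}$. Fix an admissible marking with this property.

Classify the tuned chains by $k$ and by the dyadic intervals containing their gains. There are $(\log n)^{O(1)}$ classes. Hence there is a set $\mathcal I$ of at least $\sqrt R$ tuned chains with the same $k$ and with $\nu_j\in[\bar\nu_j,2\bar\nu_j]$ for each $j$.

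Give the $j$th junction of each chain in $\mathcal I$ the *level* $j$. Other junctions have no level. Call a sequence in (10) *complete* if it contains every level.

*Main terms.* Each chain $\iota\in\mathcal I$ gives two complete sequences, which traverse it forward and backward. Together they contribute a term $\Lambda_\iota\prod_{j=1}^k\xi_{\iota,j}$. By (5) and (3), consecutive junctions of this chain satisfy
$$S_{j,j+1}=-\nu_j\left[\binom{p_{f_j}}1(1,\ q_{e_{j+1}})+O(\eta)\right].$$
Apply (9) at each junction. Up to errors $O(\zeta)$, an interior junction contributes the scalar $(1,\ q_e)T_u(p_f,\ 1)^T\asymp1$. The first and last junctions contribute multiples of $\phi_1$ and $\psi_k$, with factors $\asymp1$.

By Lemma 4(a), $\|B_u^Ty\|\le R^C\sigma(y)$ and $\|B_u^Tv\|\le R^C\sigma(v)$ for every $u$. The backward term is the forward term with $y$ and $v$ exchanged. Consequently,
$$\Lambda_\iota=\Big[\omega_\iota\Xi+O\big(\eta R^C\sigma(y)\sigma(v)\big)\Big]\prod_j\nu_j,\qquad\omega_\iota\asymp1.$$
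The bounds on $\omega_\iota$ do not depend on $c_*$, and $\eta R^C=o(1)$. Choosing $c_*$ small gives
$$c\le|\Lambda_\iota|\le1.\tag{12}$$

*Other complete sequences.* Call a step between levels $j$ and $j+1$ of the same chain in $\mathcal I$ a *$j$-link*. Its matrix $S_{uu'}$ is $O(\bar\nu_j)$. Any other step into a chain of $\mathcal I$ joins junctions with no common strand. Its matrix is $O(\zeta)$, which is $O(\eta\bar\nu_j)$ for every $j$. All steps are $O(\eta)$.

Consider a complete sequence of length $l$. Suppose that exactly $a$ indices $j\in\{1,\dots,k-1\}$ have no $j$-link in it. These indices divide the levels into $a+1$ intervals. At least $a$ of the intervals are first entered by a step that is not a link. Assign such a step to each missing index, and a $j$-link to each remaining index $j$. The product of the norms of all $l-1$ steps is then at most
$$C^l\eta^{a+l-k}\prod_j\bar\nu_j.$$
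The case $a=0$, $l=k$ consists exactly of the main terms.

Tuning implies $\sigma(y)\sigma(v)\prod_j\bar\nu_j\le C$. The absolute values of the coefficients of all other complete sequences therefore sum to at most
$$R^C\sum_{l\ge k}(C|U|)^l\eta^{\max(1,l-k)}=o(1).\tag{13}$$

*Decoupling.* Fix the bits of the junctions without a level. Take independent copies $\xi'_{\iota,j}$ of the bits at levels $j<k$. Let $\partial_j$ take the difference between the values of a function at the two copies of level $j$. Applying the Cauchy–Schwarz inequality $k-1$ times gives
$$\big|\mathbb Ee^{\mathrm iF_\xi(y)}\big|^{2^{k-1}}\le\mathbb E\,\Big|\mathbb E_k\,e^{\mathrm i\,\partial_1\cdots\partial_{k-1}F_\xi(y)}\Big|,\tag{14}$$
where $\mathbb E_k$ averages over the bits $b_\iota=\xi_{\iota,k}$ at level $k$.

Sequences that miss a level $j<k$ cancel. Sequences that miss level $k$ do not depend on $b$. Up to an additive constant, the phase in (14) is therefore
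$$\sum_{\iota\in\mathcal I}\Lambda_\iota s_\iota b_\iota+\Psi(b),\qquad s_\iota=\prod_{j<k}(\xi_{\iota,j}-\xi'_{\iota,j})\in\{0,\pm1\}.$$
Here $\Psi$ is a multilinear polynomial whose coefficients have absolute sum at most $1$, by (13).

This coefficient norm is submultiplicative for functions on $\{0,1\}^{\mathcal I}$. Hence $e^{\mathrm i\Psi}$ has coefficient norm at most $e$. Let $N$ count the nonzero $s_\iota$. For every $A\subseteq\mathcal I$, (12) gives
$$\Big|\mathbb E_k\Big[e^{\mathrm i\sum_\iota\Lambda_\iota s_\iota b_\iota}\prod_{\iota\in A}b_\iota\Big]\Big|=2^{-|A|}\prod_{\iota\notin A}|\cos(\Lambda_\iota s_\iota/2)|\le e^{-cN}.$$
The inner expectation in (14) thus has modulus at most $e^{1-cN}$.

The variable $N$ is binomial with parameters $|\mathcal I|$ and $2^{1-k}$. So the right side of (14) is at most $Ce^{-c\sqrt R}$. Take the $2^{k-1}$th root, and average over the fixed bits and the marking. ∎

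### D. Absence of short integer relations

The graph is now random again. In the following estimate, the exponent $C_0$ does not depend on the scale.

**Proposition 2.** *Under Assumption 1, there is $C_0=C_0(\Delta,\gamma,K)$ with the following property. Fix $D\ge1$ and let $\epsilon=n^{-D}$. For large $n$, every $E\in\mathbb R$, every short $w$ and every $\tau\in(0,1]$,*
$$\mathbb P\big(\mathcal G\text{ good},\ |\lambda-E|\le\epsilon\big)\le n^{C_0}\epsilon,\tag{15}$$
$$\mathbb P\big(\mathcal G\text{ good},\ |\lambda-E|\le\epsilon,\ |w^Tv|\le\epsilon,\ \pi(\lambda)\ge\tau\big)\le n^{C_0}\tau^{-2}\epsilon^2.\tag{16}$$

*Proof.* Let $\mathcal B$ be the set of graphs in the event (16). By Lemma 5, the pairs consisting of a graph and a proper marking split into switching orbits, and the pairs in an orbit are equally likely. Let $\varphi$ be the fraction of pairs in the orbit whose graph lies in $\mathcal B$. Summing over orbits gives, for every $a>0$,
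$$\mathbb P(\mathcal G\in\mathcal B,\ \text{marking proper},\ \varphi\le a)\le a.\tag{17}$$

We use Esseen's inequality [16]: a random vector $Z\in\mathbb R^j$, with $j\in\{1,2\}$, satisfies
$$\mathbb P(\|Z\|_\infty\le C\epsilon)\le C'\epsilon^j\int_{\|\theta\|_\infty\le1/\epsilon}|\mathbb Ee^{\mathrm i\theta^TZ}|\,d\theta,$$
where $C'$ depends only on $C$. Fix $\mathcal G\in\mathcal B$ and an admissible marking. Lemma 6 and this inequality, applied to $Z=(F_\xi(v),F_\xi(z))$, give
$$\varphi\le C\epsilon^2\int_{\|\theta\|_\infty\le n^D}\big|\mathbb E_\xi e^{\mathrm iF_\xi(y_\theta)}\big|\,d\theta.$$
By Lemma 4(b), condition (11) holds in this domain whenever $\|\theta\|\ge n^{2C_1+1}/\tau$. Use Lemma 8 there, and bound the integrand by $1$ elsewhere. Averaging over the marking, we obtain
$$\mathbb E\big[\mathbb 1_{\{\rm admissible\}}\varphi\mid\mathcal G\big]\le C\epsilon^2\big(n^{4C_1+2}\tau^{-2}+n^{2D}e^{-R^{1/3}}\big)=:b.$$

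By Lemma 5 and Markov's inequality, the marking is proper and $\varphi\le4b$ with conditional probability at least $1/2$. Thus (17) gives $\mathbb P(\mathcal G\in\mathcal B)\le8b$. Since $n^{2D}e^{-R^{1/3}}=o(1)$, this proves (16) with $C_0=4C_1+3$.

For (15), repeat the argument in one dimension with $Z=F_\xi(v)$. Condition (11) then holds for $n^{2C_1+1}\le|\theta_1|\le n^D$, by the bound $\sigma(v)\ge n^{-C_1}$ alone. ∎

We can now prove the structural result on which identification rests.

**Theorem 1.** *Under Assumption 1, for every fixed $K$ there is $C_K=C_K(\Delta,\gamma)$ such that, w.h.p.,*
$$|w^Tv|\ge n^{-C_K}\qquad\text{for all }w\in\mathbb Z^n\text{ with }0<\|w\|_1\le K.$$

*Proof.* Apply (15), with $D=C_0+1$, at the real part of each root of each polynomial in $\mathcal P$. With high probability, $\mathcal G$ is good and $\lambda$ is at distance at least $n^{-C_0-1}$ from all these roots. The polynomials have integer coefficients and degree at most $K_1$. Hence
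$$\pi(\lambda)\ge\tau:=n^{-(C_0+1)K_1}.$$

Now take a new exponent $D$. Sum (16) over an $\epsilon$-net of $[0,1]$ with at most $2/\epsilon$ points, and over the at most $(2n+1)^K$ short vectors. The total is at most
$$2(2n+1)^Kn^{C_0}\tau^{-2}n^{-D}.$$
Neither $C_0$ nor $\tau$ depends on $D$. This bound is therefore $o(1)$ for a large constant $D$, and we take $C_K=D$. ∎

## IV. A LEADER AND EDGE IDENTIFICATION ALGORITHM

By Theorem 1, only the true row of $M$ nearly satisfies the eigenvalue equation at a given node. We can therefore find each row by a direct search. The Fiedler vector is estimated from the relative tempo, as in [1], and a second sample gives the eigenvalue.

**Algorithm 1 (Identification from two velocity samples).**

*Input:* the bound $\Delta$ and measurements $\hat y_0,\hat y_1$ of $\dot x(t_*),\dot x(t_*+1)$.

1. Set $\hat v=\hat y_0/\|\hat y_0\|$ and $\hat\lambda=\log(\|\hat y_0\|/\|\hat y_1\|)$.
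2. For each node $i$, find $\mathcal N\subseteq\mathcal V\setminus\{i\}$ with $|\mathcal N|\le\Delta$, and $b\in\{0,1\}$, that minimize
$$\Big|\sum_{j\in\mathcal N}(\hat v_i-\hat v_j)+(b-\hat\lambda)\hat v_i\Big|.\tag{18}$$
3. Report $\mathcal N$ as the neighbor set of $i$. Report $i$ as a leader if $b=1$.

The search takes $O(n^{\Delta+1})$ arithmetic operations. It does not use the number of leaders or their inputs.

**Theorem 2.** *Under Assumption 1, there is $C_*=C_*(\Delta,\gamma)$ such that the following statements hold w.h.p.*

*(a) Steps 2 and 3 return $\mathcal V_\ell$ and $\mathcal G$ exactly for every pair $(\hat\lambda,\hat v)$ with*
$$|\hat\lambda-\lambda|\le n^{-C_*},\qquad\|\hat v-v\|_\infty\le n^{-C_*}.$$

*(b) Fix $a>0$ and put $a'=(C_*+2a+1)/\gamma$. Consider any trajectory of (1) with*
$$\|\dot x(0)\|\le n^a,\qquad|v^T\dot x(0)|\ge n^{-a}.$$
*If $t_*=a'\log n$ and each measured velocity has error at most $n^{-(C_*+a+a'+2)}$, then Algorithm 1 returns $\mathcal V_\ell$ and $\mathcal G$ exactly.*

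*Proof.* Take $K=4\Delta+2$ and $C_*=C_K+1$. Assume that $\mathcal G$ is good and satisfies the conclusion of Theorem 1.

(a) The candidate $(\mathcal N,b)$ represents the row
$$(|\mathcal N|+b)\chi_i-\sum_{j\in\mathcal N}\chi_j,$$
whose $\ell^1$ norm is at most $2\Delta+1$. Distinct candidates give distinct rows. With exact data, (18) is zero for the true candidate. For any other candidate it equals $|w^Tv|$ for a short $w$, and is therefore at least $n^{-C_K}$. The errors change each value by at most $(2\Delta+4)n^{-C_*}<n^{-C_K}/2$. The true candidate remains the unique minimizer.

(b) By (2) and the spectral gap in Lemma 1,
$$\dot x(t)=\big(v^T\dot x(0)\big)e^{-\lambda t}\big(v+O(n^{2a}e^{-\gamma t})\big).$$
At both sampling times, the error in parentheses is $O(n^{-C_*-1})$. The scalar factor has absolute value at least $cn^{-a-a'}$, so the relative measurement error is also $O(n^{-C_*-1})$. Step 1 thus recovers $\lambda$ and $\pm v$ to the accuracy required in (a). The sign does not affect (18). ∎

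The excitation condition in (b) is mild. Suppose that the inputs are fixed and bounded, and that $x(0)$ is a standard Gaussian vector independent of the graph. Given a good graph, $v^T\dot x(0)$ is Gaussian with standard deviation $\lambda\ge c/n$. The condition then holds w.h.p. with $a=2$.

The next result shows that the number of digits is optimal up to a constant factor.

**Proposition 3.** *Under Assumption 1, let $\bar d$ be the average degree. Suppose that a procedure recovers $\mathcal G$ with probability at least $1/2$ from $\lambda$ and the entries of $v$, rounded down to multiples of $\varepsilon\le1$. Then $\varepsilon\le Cn^{-\bar d/2}$.*

*Proof.* The rounded data take at most $(2/\varepsilon)^{n+1}$ values. By the configuration model, the number of graphs with the given degrees is at least
$$c\,\frac{(\bar dn-1)!!}{\prod_id_i!}\ge(cn)^{\bar dn/2}.$$
The graphs are equally likely, so the success probability is at most the ratio of these two counts. The bound follows. ∎

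## V. EXAMPLE

We describe a family of networks on which sorting fails and Algorithm 1 succeeds. Let $\mathcal G$ be a random $d$-regular graph with fixed $d\ge6$, and let $|\mathcal V_\ell|=\lfloor n/3\rfloor$. Then $\lambda\le1/3$.

For a given follower, consider the event that its ball of radius two is a tree whose other $d^2$ nodes are all leaders. In the configuration model this event has probability tending to $3^{-d^2}$, and the events for two followers are asymptotically independent. By Chebyshev's inequality, such a follower $i$ exists w.h.p.

Let $v_{\max}$ be the largest entry of $v$ at a leader. The eigenvalue equations give
$$(d-\lambda)v_i=\sum_{j\sim i}v_j,\qquad(d+1-\lambda)v_j\le v_i+(d-1)v_{\max}\quad(j\sim i).$$
Combining them,
$$\big(d^2-(2d+1)\lambda+\lambda^2\big)v_i\le d(d-1)v_{\max}.$$
Since $\lambda\le1/3$, the coefficient on the left exceeds $d(d-1)$. Hence $v_i<v_{\max}$.

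The leaders are therefore not the smallest entries of $v$, and the sorting rule of [1] fails wherever the cut is placed, even with exact data. By Theorem 2, the same Fiedler pair, rounded to $O(\log n)$ digits, w.h.p. yields all leaders and all $dn/2$ edges.

## VI. CONCLUSIONS

For the random unweighted networks of Assumption 1, the slowest mode w.h.p. determines both the leaders and the topology. Both can be recovered in polynomial time from $O(\log n)$ digits per entry, and this order is necessary for the topology. For regular graphs of fixed degree at least six, the result covers every nonempty proper leader set chosen independently of the graph.

Several questions remain. The exponent $C_*$ given by the proof is large, and we have not optimized it; Proposition 3 gives the lower bound $\bar d/2$. For small or irregular degrees, the proof bounds the fraction of leaders in order to keep $\lambda$ separated from the rest of the spectrum. We do not know whether that restriction can be removed. Leader sets chosen after seeing the graph are also not covered.
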